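\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Federated Learning with Synthetic Features: Sharp Rates without an Error Floor, and Beyond the $1/\delta$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) can save bandwidth by sending small synthetic inputs whose gradients approximate the model update. The existing convergence bounds for this method, E-3SFC, assume a bounded compression error, stop at an error floor, and grow exponentially with the number of local steps.
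We replace the assumption by a rule that a sender can always enforce: its features must fit the update at least as well as a random reference batch.
Under this rule, E-3SFC with local steps, client sampling and double-way compression converges without a floor. After $T$ rounds its error is $\tilde\cO(1/T)$ in the strongly convex case and $\cO(T^{-1/3})$ in the non-convex case. The exponent $1/3$ is sharp, even if the features are optimized exactly.
We then decode each feature at two consecutive models. For mean-square smooth losses, this gives $\cO(T^{-2/3})$ with messages of the same order of size.
Combined with any $\delta$-contractive compressor and exact local gradients, one such feature per message reduces the non-convex slowdown from $1/\delta$, which is optimal for black-box compression, to $1/\sqrt\delta$, and we prove a matching lower bound. For condition number $\kappa$, it reduces $\sqrt\kappa/\delta$ to $1/\delta+\sqrt\kappa/\delta^{3/4}$, up to logarithms.
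\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Synthetic Features, Error Feedback, Round Complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning~\cite{fedavg} trains a model on data that stay with the clients, and its cost is often dominated by the exchange of model updates. Compression shortens the messages but increases their number. If all that is known about a compressor is that it removes a fraction $\delta$ of the squared error, the worst-case number of rounds grows by the factor $1/\delta$~\cite{huang,he}. For sparsification, this cancels the saving.

Zhou \emph{et al.}~\cite{sfc,source} proposed a compressor of another kind, 3SFC. The sender transmits synthetic inputs and a scalar, and the receiver recovers an update by back-propagation. Their algorithm E-3SFC uses it with error feedback in both directions. Their main results~\cite[Theorems~V.3 and~V.4]{source} assume that the compression error is bounded by a constant $\kappa_S$. Both bounds contain a term proportional to $\kappa_S^2+\sigma_F^2$, where $\sigma_F^2$ is the minibatch variance, and this term does not decrease during training. They also contain factors $2^K$ or $2^{K/3}$ for $K$ local steps, and they do not account for the residual of the server.

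We analyze the compressor through its geometry. Its output is an orthogonal projection, and a local gradient is an average of vectors onto which it could project. These two facts control the residuals even if each message captures almost none of its target. Our contributions, listed in Table~\ref{tab:rates}, are the following.
\begin{enumerate}
\item We prove convergence of double-way E-3SFC with no error floor, no exponential factor and no assumed bound on the compression error. A five-dimensional example shows that our non-convex rate $T^{-1/3}$ is exact.
\item We introduce Differential 3SFC (D-3SFC). Using features alone, it attains $T^{-2/3}$ for mean-square smooth losses, also with client sampling and stochastic gradients.
\item We show that D-3SFC, combined with a contractive compressor, is polynomially faster than the black-box lower bounds permit, in both the strongly convex and the non-convex case. In the latter case we determine the optimal slowdown.
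\end{enumerate}

\begin{table}[ht]
\centering
\caption{Rounds needed for $\E F-F^*\le\eps$ (strongly convex) or $\E\|\nabla F\|^2\le\eps^2$ (non-convex), with one sample per message. The last two rows concern full participation and exact local gradients. Start-up terms are omitted.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Method & Hypothesis on compression & Strongly convex & Non-convex\\
\midrule
E-3SFC~\cite{source} & error at most $\kappa_S$ & error floor & error floor\\
E-3SFC, this paper & rule~\eqref{eq:rule} & $\tilde\cO(\eps^{-1})$ & $\Theta(\eps^{-6})$\\
D-3SFC-F & rule~\eqref{eq:rule} & --- & $\cO(\eps^{-3})$\\
\midrule
Black-box optimum~\cite{huang,he} & $\delta$-contractive & $\tilde\Theta(\sqrt\kappa\,\delta^{-1})$ & $\tilde\Theta(\delta^{-1}\eps^{-2})$\\
D-3SFC-Q & rule~\eqref{eq:rule}, $\delta$-contractive & $\tilde\cO(\delta^{-1}+\sqrt\kappa\,\delta^{-3/4})$ & $\Theta(\delta^{-1/2}\eps^{-2})$\\
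\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} gives the algorithms, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}
Four lines of work bear on our results.

\noindent\textbf{Error feedback}: The virtual-iterate analysis that we use comes from~\cite{stich,karimireddy}. It was extended to double-way compression in~\cite{tang} and to local steps with client sampling in~\cite{lili}. EF21~\cite{ef21} and SCAFCOM~\cite{scafcom} compress corrections to a gradient estimate, and~\cite{sapef,tight} are recent refinements of the theory. These analyses assume that the compressor is contractive or has bounded error.

\noindent\textbf{Limits of compression}: For zero-respecting methods with a black-box $\delta$-contractive compressor, Huang \emph{et al.}~\cite{huang} and He \emph{et al.}~\cite{he} proved the lower bounds in Table~\ref{tab:rates}. They nearly attained them by compressing a residual repeatedly, a device that we borrow. The bidirectional methods of~\cite{m3,begunov} gain from many workers when an additional structural constant is small. Otherwise their bounds are of order $d/\eps^2$ transmitted numbers per worker in dimension $d$.

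\noindent\textbf{Gradient matching}: Synthetic data were used as messages in~\cite{goetz,fedsynth,sfc}. Guarantees for training on a matched coreset~\cite{craig} hold up to the matching error. The analysis in~\cite{gu} uses synthetic data together with an unbiased compressor. Comparing a greedy choice with a random one is the classical Maurey--Jones--Barron argument~\cite{barron}. Related residual processes appear in herding~\cite{welling} and in data ordering~\cite{grab}.

\noindent\textbf{Variance reduction and acceleration}: Evaluating one sample at two consecutive models is the idea of SARAH~\cite{sarah} and SPIDER~\cite{spider}. Random refreshes come from PAGE~\cite{page} and MARINA~\cite{marina}. Our outer acceleration loop follows Catalyst~\cite{catalyst}.

In contrast to the first two lines, we use the fact that all parties know the loss function. In contrast to the last, our messages are biased, since they are fitted to the residual and rescaled by projection, on both links. Theorem~\ref{thm:lowE} shows that this bias can change the convergence exponent.

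\section{Problem Formulation}\label{sec:problem}
All parties know a loss $\ell(w;z)$, differentiable in $w\in\R^d$, where $z$ ranges over a set $\mathcal Z$ of labeled inputs. We call elements of $\mathcal Z$, real or synthetic, \emph{features}. Client $i$ holds a finite dataset $D_i$ of features, and the goal is
\[
\min_w F(w)=\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\E_{z\sim D_i}\ell(w;z).
\]
In a round, a fresh uniformly random set $I$ of $M$ clients uploads one message each. The server then broadcasts one message to all clients. A feature message contains $B$ features and at most $B$ scalars. The budget $B$ is constant.

A \emph{decoder} is a map $A:\mathcal Z\to\R^d$ known to all parties, such as $A=\nabla\ell(w;\cdot)$. For a batch $D$, let $A(D)$ be the average over $D$. Write $\Pi_au=\ip ua a/\|a\|^2$, with $\Pi_0=0$. To compress a vector $u$, 3SFC searches for a batch $D$ with large $|\cos(u,A(D))|$. It sends $D$ and one scalar, from which the receiver obtains $\Pi_{A(D)}u$.

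Some results also use a \emph{$\delta$-contractive} compressor $Q$. This means that $\E\|Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$, with fresh randomness in each call. Top-$k$ is an example with $\delta=k/d$.

\section{Methodology}\label{sec:method}
\subsection{Fitting Features against a Reference}
Some condition on the search is necessary, because features with $A(D)\perp u$ convey nothing. We require that the returned batch $D$ be no worse than a reference batch $D_{\rm ref}$:
\begin{equation}\label{eq:rule}
\|\Pi_{A(D)}u\|\ge\|\Pi_{A(D_{\rm ref})}u\|.
\end{equation}
The reference of a client is a fresh i.i.d.\ batch from $D_i$. The reference of the server is one of the $M$ batches just received, chosen uniformly. The search is otherwise arbitrary.

An exact maximizer of $|\cos|$ satisfies~\eqref{eq:rule}. So does any iterative search that starts at the reference and returns its best iterate, whatever the number $S$ of iterations. The pseudocode in~\cite{source} leaves the initialization unspecified. We impose~\eqref{eq:rule} throughout.

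\subsection{Double-way Compression}
Client $i$ stores a residual $e_i$ and the server stores $e_0$. Given a decoder and increments $g_i$, an \emph{exchange} performs
\begin{equation}\label{eq:exchange}
\begin{aligned}
u_i&=e_i+g_i, & p_i&=\Pi_{A(\hat D_i)}u_i, & e_i^+&=u_i-p_i\quad(i\in I),\\
u_0&=e_0+\frac1M\sum_{i\in I}p_i, & p_0&=\Pi_{A(\hat D_0)}u_0, & e_0^+&=u_0-p_0,
\end{aligned}
\end{equation}
where the $\hat D_i$ are the fitted batches. The other residuals are unchanged, and everyone learns $p_0$. With $\bar e=e_0+\frac1M\sum_{i=1}^Ne_i$, we have
\begin{equation}\label{eq:conserve}
p_0+\bar e^+=\bar e+\frac1M\sum_{i\in I}g_i.
\end{equation}

E-3SFC starts with zero residuals. In round $t$, each $i\in I$ takes $K$ SGD steps of size $\eta$ from $w^t$, reaches $w_{i,K}$, and sets $g_i=w^t-w_{i,K}$. One exchange follows, with batches of size $B$ and $A=\nabla\ell(w^t;\cdot)$. Then $w^{t+1}=w^t-p_0$. For this algorithm we write $\gamma=K\eta$.

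\subsection{Differential Decoding}
In D-3SFC, all parties share a gradient estimate $v$. The operation $\textsc{Relay}(A)$ samples $I$, performs $B$ exchanges with batches of size one, and adds the $B$ outputs $p_0$ to $v$. In each exchange $g_i=\hat x_i/B$, where $\hat x_i$ is the average of $A$ over $D_i$ or over a fresh i.i.d.\ minibatch. The clients need not wait for the replies of the server, so a relay takes one round.

When the model moves from $w$ to $w'$, the parties relay $A=\nabla\ell(w';\cdot)-\nabla\ell(w;\cdot)$. Errors are removed by an occasional \emph{refresh} with an integer parameter $\tau$. There are two variants.

\noindent\textbf{D-3SFC-F} uses features only. A refresh sets $v$ and all residuals to zero and calls $\textsc{Relay}(\nabla\ell(w;\cdot)/\tau)$ a total of $\tau$ times. The algorithm starts with one refresh.

\noindent\textbf{D-3SFC-Q} has $M=N$, exact averages $\hat x_i$, and $\tau=\lceil3/\delta\rceil$. In a refresh, each client repeats the following $\tau$ times: it uploads $Q(e_i)$ and subtracts the upload from $e_i$. The server adds each average upload to $e_0$. Then, $\tau$ times, the server broadcasts $Q(e_0)$, which is subtracted from $e_0$ and added to $v$. Initially $v=e_0=0$ and $e_i=\nabla F_i(w^0)$.

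\begin{algorithm}[ht]
\caption{D-3SFC (one step)}\label{alg}
\begin{algorithmic}[1]
\STATE All parties set $w^{t+1}=w^t-\gamma v$.
\STATE Call $\textsc{Relay}(\nabla\ell(w^{t+1};\cdot)-\nabla\ell(w^t;\cdot))$.
\STATE With probability $1/\tau$, decided by a shared coin, refresh at $w^{t+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and Complexity Analysis}\label{sec:acc}
A step of Algorithm~\ref{alg} takes at most three rounds in expectation. Each message consists of $B$ features with scalars, or of one output of $Q$. Decoding a feature takes at most two backward passes, and every party keeps $\cO(1)$ vectors between rounds.

If $F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$, we accelerate D-3SFC-Q as follows. Put
\[
\lambda=\max\{\mu,L/\sqrt\tau\},\qquad q=\sqrt{\mu/(\mu+\lambda)},\qquad F^y=F+\tfrac\lambda2\|\cdot-y\|^2,
\]
and $x_0=z_0=w^0$. Stage $k$ moves the model from $x_k$ to $y_k=(x_k+qz_k)/(1+q)$ in $\tau$ equal increments, relaying each gradient difference. It then takes $J=\lceil12\tau\ln(5000\kappa^2)\rceil$ \emph{steps on} $F^{y_k}$, which means that line~1 uses $v+\lambda(w^t-y_k)$ in place of $v$. The result is $x_{k+1}$, and $z_{k+1}=x_k+(x_{k+1}-x_k)/q$.

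\section{Theoretical Analysis}\label{sec:theory}
We first treat E-3SFC and then D-3SFC. Table~\ref{tab:notation} collects the notation. The constants $c$, $C$ and those hidden in the bounds of this section are absolute.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$F^*$, $\Delta$ & $\inf F$, and an upper bound on $F(w^0)-F^*$\\
$\nu$ & $N/M$\\
$\tilde B$ & $B$ if $M=N$, and $\min\{B,M\}$ otherwise\\
$G^2$, $G_1^2$ & $\zeta^2+\sigma^2/B+\sigma_F^2/K$, and $\zeta^2+\sigma^2$\\
$G_0^2$ & $\frac1N\sum_i\|\nabla F_i(w^0)\|^2$\\
$\Phi$ & $\|e_0\|^2+\frac2M\sum_{i=1}^N\|e_i\|^2$\\
$\theta$ & $42\nu L^2\gamma^2T+2L\gamma/M$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz, and $F^*>-\infty$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\E_{z\sim D_i}\|\nabla\ell(w;z)-\nabla F_i(w)\|^2\le\sigma^2$. The gradients used in local SGD are fresh and unbiased, with variance at most $\sigma_F^2$.
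\end{assumption}
\begin{assumption}[Bounded Dissimilarity]\label{as:het}
$\frac1N\sum_i\|\nabla F_i(w)\|^2\le\zeta^2+\Lambda\|\nabla F(w)\|^2$, where $\Lambda\ge1$.
\end{assumption}
\begin{assumption}[Mean-square Smoothness, for D-3SFC only]\label{as:ms}
For every $i$, $\E_{z\sim D_i}\|\nabla\ell(w;z)-\nabla\ell(w';z)\|^2\le L^2\|w-w'\|^2$.
\end{assumption}

The first lemma takes the place of an assumption on the compression error. The other two apply it to the two algorithms.

\begin{lemma}[Residual Growth]\label{lem:growth}
We have $\|\bar e\|^2\le(1+\nu/2)\Phi$. In an exchange, condition on the past, on $I$ and on the increments. Let $b_i$ be a fixed multiple of the decoded reference of client $i$. Then
\[
\E\Phi^+\le\Phi+\frac2M\sum_{i\in I}\Big(\|e_i+g_i-\E b_i\|^2-\|e_i\|^2+2\E\|b_i\|^2\Big).
\]
\end{lemma}

\begin{lemma}[Virtual Descent]\label{lem:virtual}
Run E-3SFC for $T$ rounds under Assumptions~\ref{as:smooth}--\ref{as:het}, with $\theta\le1/(16\Lambda)$. Put $\tilde w^t=w^t-\bar e^t$, $\bar a=\frac1T\sum_{t<T}\E\|\nabla F(w^t)\|^2$, $\rho=\max_{t\le T}\E\|\bar e^t\|^2$ and $\theta'=4L^2\gamma^2+2L\gamma/M$. Then
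\begin{align}
\rho&\le25\nu\gamma^2T(G^2+\Lambda\bar a),\label{eq:rho}\\
\E F(\tilde w^{t+1})&\le\E F(\tilde w^t)-\tfrac\gamma4\E\|\nabla F(\tilde w^t)\|^2+\tfrac54\gamma L^2\rho+\gamma\theta'G^2.\label{eq:descent}
\end{align}
\end{lemma}

\begin{lemma}[Tracking Descent]\label{lem:track}
Let Assumptions~\ref{as:smooth} and~\ref{as:ms} hold. Consider steps of D-3SFC on $F^y$, for any $0\le\lambda\le L$, with
\begin{equation}\label{eq:step}
\gamma^{-1}=2L\Big(1+5\sqrt{\nu\tau/\tilde B}\Big).
\end{equation}
Put $\xi^t=v^t+\bar e^t-\nabla F(w^t)$, $\phi_t=\E[\Phi^t+\|\xi^t\|^2]$, $a_t=\E\|\nabla F^y(w^t)\|^2$ and $\Psi_t=\E[F^y(w^t)-\inf F^y]+6\nu\gamma\tau\phi_t$. Then
\[
\Psi_{t+1}\le\Psi_t-\tfrac\gamma2a_t-\tfrac32\nu\gamma\phi_t+6\nu\gamma\chi_{t+1}.
\]
For variant Q, $\chi_t=0$. For variant F, we take $\lambda=0$ and add Assumptions~\ref{as:var} and~\ref{as:het}. Then $\chi_t=8(G_1^2+\Lambda a_t)/(\tau\tilde B)$ and $\phi_0\le\chi_0$.
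\end{lemma}

Lemma~\ref{lem:virtual} gives floor-free counterparts of the two theorems in~\cite{source}.

\begin{theorem}[E-3SFC, Strongly Convex]\label{thm:scE}
In the setting of Lemma~\ref{lem:virtual}, let $F$ be $\mu$-strongly convex, or only satisfy $\|\nabla F\|^2\ge2\mu(F-F^*)$ with $0<\mu\le L$. Then
\[
\E F(w^T)-F^*\le2\Delta e^{-\mu\gamma T/2}+\frac{16\theta}\mu\Big(G^2+\frac{6\Lambda\Delta}{\gamma T}\Big).
\]
For $T\ge3$ with $T/\ln^2T\ge C\nu\Lambda\kappa^2$, the choice $\gamma=2\ln T/(\mu T)$ gives $\cO\big(\nu\kappa^2(G^2/\mu+\Lambda\Delta)\ln^2T/T\big)$.
\end{theorem}

\begin{theorem}[E-3SFC, Non-convex]\label{thm:ncE}
In the setting of Lemma~\ref{lem:virtual}, $\bar a\le16\big(\Delta/(\gamma T)+\theta G^2\big)$. For a suitable $\gamma$,
\[
\frac1T\sum_{t<T}\E\|\nabla F(w^t)\|^2=\cO\left(\Big(\frac{\nu L^2\Delta^2G^2}T\Big)^{1/3}+\sqrt{\frac{L\Delta G^2}{MT}}+L\Delta\sqrt{\frac{\nu\Lambda}T}+\frac{L\Delta\Lambda}{MT}\right).
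\]
\end{theorem}

\begin{remark}
Neither bound contains $\kappa_S$, and both are non-increasing in $K$ for fixed $\gamma$. They tend to zero, so they eventually fall below the floor of~\cite{source} whenever that floor is positive. The vanishing terms in~\cite{source} decay faster than $T^{-1/3}$. The next theorem shows that no such speed is possible once the floor is removed.
\end{remark}

\begin{theorem}[Sharpness for E-3SFC]\label{thm:lowE}
Let $N=M=K=B=1$. For all $L,\Delta,\sigma,\gamma>0$ and $T\ge1$, there is an instance in $\R^5$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:ms} with $\sigma_F=\zeta=0$ and $\Lambda=1$, on which E-3SFC with exact maximization of $|\cos|$ has
\[
\min_{t<T}\|\nabla F(w^t)\|^2\ge c\min\Big\{\Big(\frac{L^2\Delta^2\sigma^2}T\Big)^{1/3},\ \sigma^2,\ L\Delta\Big\}.
\]
\end{theorem}

Thus a faster rate requires a different algorithm, even under Assumption~\ref{as:ms}. In the next two theorems, Assumptions~\ref{as:smooth} and~\ref{as:ms} hold, $\gamma$ is given by~\eqref{eq:step}, and rounds are counted in expectation.

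\begin{theorem}[D-3SFC, Strongly Convex]\label{thm:scD}
Let $F$ be $\mu$-strongly convex, $B=1$ and $U_0=2\Delta+2\sqrt\tau G_0^2/L$. Accelerated D-3SFC-Q finds $x$ with $\E F(x)-F^*\le\eps$ in
\[
\cO\left(\Big(\frac1\delta+\frac{\sqrt\kappa}{\delta^{3/4}}\Big)\ln(2\kappa)\ln\Big(2+\frac{\kappa U_0}\eps\Big)\right)\quad\text{rounds.}
\]
\end{theorem}

\begin{theorem}[D-3SFC, Non-convex]\label{thm:ncD}
A uniformly chosen iterate $\hat w$ satisfies $\E\|\nabla F(\hat w)\|^2\le\eps^2$ after the following numbers of rounds.
\begin{enumerate}
\item[(a)] For variant F, under Assumptions~\ref{as:var} and~\ref{as:het}, with $r=\Lambda+G_1/\eps$ and $\tau=\lceil384\nu r^2/\tilde B\rceil$:
\[
\cO\left(1+\frac{\nu r^2}{\tilde B}+\Big(1+\frac{\nu r}{\tilde B}\Big)\frac{L\Delta}{\eps^2}\right).
\]
\item[(b)] For variant Q, preceded by $\lceil\log_2(2+48G_0^2/\eps^2)\rceil$ refreshes:
\[
\cO\left(\frac1\delta\ln\Big(2+\frac{G_0^2}{\eps^2}\Big)+\Big(1+\frac1{\sqrt{\delta B}}\Big)\frac{L\Delta}{\eps^2}\right).
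\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that a feature consists of $d_z\le d$ numbers. Take $B=\lceil\sqrt{d/d_z}\rceil$ and let $Q$ be Top-$k$ with $k=\min\{d,Bd_z\}$, so that $\delta B\ge1$. Apart from the start-up term, D-3SFC-Q needs $\cO(L\Delta/\eps^2)$ rounds, as uncompressed gradient descent does. Every message, in either direction, has $\cO(\sqrt{dd_z})$ numbers.
\end{corollary}

To show that part (b) is optimal, we extend the zero-respecting model of~\cite{carmon,huang}. In a \emph{feature protocol}, $w^0=0$, and a coordinate becomes \emph{public} when it is nonzero in a decoded message. A party \emph{knows} the public coordinates and those that appeared in gradients of its own data. A client may compute any number of such gradients at points supported on coordinates it knows.

In each round, every party may send $B$ arbitrary features and one vector $Q(x)$, with $x$ supported on coordinates it knows. Features are decoded in that round only, as linear combinations of their gradients at points whose support was public when the round began. The output has public support. D-3SFC-Q started at $0$ is such a protocol.

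\begin{theorem}[Optimal Slowdown]\label{thm:lowD}
Let $N=M=2$, $0<\delta\le1$ and $L\Delta/\eps^2\ge C\sqrt{B/\delta}$. There are a $\delta$-contractive $Q$ and an instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:ms} on which every feature protocol with $\E\|\nabla F(\hat w)\|^2\le\eps^2$ uses at least $c\big(1+1/\sqrt{\delta B}\big)L\Delta/\eps^2$ rounds in expectation.
\end{theorem}

\noindent\textbf{Discussion: }
When a feature is no longer than an output of $Q$, Theorems~\ref{thm:scD} and~\ref{thm:ncD}(b) improve on the black-box optimum at the same message size. The gains are $\min\{\sqrt\kappa,\delta^{-1/4}\}$, up to logarithms, and $\delta^{-1/2}$. They hold for every $N$ and need no bound on heterogeneity. There is no conflict with~\cite{huang,he}, where receivers cannot evaluate the loss on a transmitted input. The price is Assumption~\ref{as:ms} and the computation spent on decoding. We do not claim that the strongly convex bounds or Theorem~\ref{thm:ncD}(a) are optimal.

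\noindent\textbf{Insight: }
Under rule~\eqref{eq:rule}, a residual grows no faster than a random walk, although it need not shrink. In E-3SFC the steps of this walk scale with the sample gradients, and the stored residual can eventually keep the model on a non-stationary orbit. In D-3SFC they scale with the movement of the model. Over $\tau$ steps they add up to $\sqrt\tau$ times a single step, which is the source of the factor $1/\sqrt\delta$.

\section{Conclusion}\label{sec:conclusion}
A comparison with a random reference batch suffices for E-3SFC to converge without an error floor, and its non-convex rate is then exactly $T^{-1/3}$. Decoding features as gradient differences improves this rate and beats the limits of black-box contractive compression.

Our results are theoretical and give no privacy guarantee. In particular, rule~\eqref{eq:rule} allows a client to send its reference batch if the search finds nothing better. It remains to combine the rule with differential privacy and to determine the optimal strongly convex complexity.

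\appendices
\section*{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality. For the second, fix $u$, let $b$ be a random vector, and let $p=\Pi_au$ satisfy $\|p\|\ge\|\Pi_bu\|$. Since $\|u-p\|^2=\|u\|^2-\|p\|^2$, we have $\|u-p\|\le\|u-sb\|$ for all $s\in\R$. Taking $s=1$ gives
\begin{equation}\label{eq:one}
\E\|u-p\|^2\le\|u-\E b\|^2+\E\|b\|^2.
\end{equation}
Taking $s=2$ gives
\[
\|u-p\|^2+\tfrac12\|p\|^2=\tfrac12\|u\|^2+\tfrac12\|u-p\|^2\le\tfrac12\|u\|^2+\tfrac12\|u-2b\|^2=\|u-b\|^2+\|b\|^2,
\]
and therefore
\begin{equation}\label{eq:two}
\E\|u-p\|^2+\tfrac12\E\|p\|^2\le\|u-\E b\|^2+2\E\|b\|^2.
\end{equation}
For the server, condition on the uploads and take $b=p_j$, where $j$ is the index of its reference. This vector is a multiple of the decoded reference, and $u_0-\E b=e_0$. By~\eqref{eq:one}, $\E\|e_0^+\|^2\le\|e_0\|^2+\frac1M\sum_{i\in I}\|p_i\|^2$. Now add $2/M$ times~\eqref{eq:two} for each $i\in I$. The terms $\E\|p_i\|^2$ cancel, and the lemma follows.
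\end{proof}

\section*{Proof of Lemma~\ref{lem:virtual}}
\begin{proof}
The condition on $\theta$ implies $12L^2\gamma^2T\le1$. Let $\E_t$ denote expectation given the state before round $t$. Put $H_i=\|\nabla F_i(w^t)\|^2+\sigma^2/B+\sigma_F^2/K$ and $H^t=\frac1N\sum_iH_i\le G^2+\Lambda\|\nabla F(w^t)\|^2$.

\emph{Local steps.} Write $w^t-w_{i,k}=k\eta\nabla F_i(w^t)+n_k+d_k$. Here $n_k$ is the accumulated gradient noise and $d_k=\eta\sum_{j<k}(\nabla F_i(w_{i,j})-\nabla F_i(w^t))$. Let $m=\max_{k\le K}\E_t\|w_{i,k}-w^t\|^2$. Then $\E_tn_k=0$, $\E_t\|n_k\|^2\le\gamma^2\sigma_F^2/K$ and $\E_t\|d_k\|^2\le\gamma^2L^2m$. Hence $m\le3\gamma^2H_i+m/4$, and
\begin{equation}\label{eq:local}
\E_t\|g_i\|^2\le4\gamma^2H_i,\qquad\E_t\|d_K\|^2\le4\gamma^4L^2H_i.
\end{equation}

\emph{Residuals.} Take $b_i=\gamma A(D_{\rm ref})$. Its mean is $\gamma\nabla F_i(w^t)$ and its second moment is at most $\gamma^2(\|\nabla F_i(w^t)\|^2+\sigma^2/B)$. By Young's inequality and~\eqref{eq:local}, the $i$-th summand in Lemma~\ref{lem:growth} has expectation at most
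\[
\frac{\|e_i\|^2}T+(T+2)\E_t\|d_K\|^2+2\E_t\|n_K\|^2+2\E_t\|b_i\|^2\le\frac{\|e_i\|^2}T+3\gamma^2H_i.
\]
Averaging over $I$ gives $\E\Phi^{t+1}\le(1+1/T)\E\Phi^t+6\gamma^2\E H^t$. Thus $\E\Phi^t\le6\mathrm e\gamma^2T(G^2+\Lambda\bar a)$ for $t\le T$. Since $1+\nu/2\le3\nu/2$ and $9\mathrm e<25$, this proves~\eqref{eq:rho}.

\emph{Descent.} By~\eqref{eq:conserve}, $\tilde w^{t+1}=\tilde w^t-\bar g$, where $\bar g=\frac1M\sum_{i\in I}g_i$. Put $h=\E_t\bar g/\gamma$. From~\eqref{eq:local} and the variance formula for sampling without replacement,
\[
\|h-\nabla F(w^t)\|^2\le4\gamma^2L^2H^t,\qquad\E_t\|\bar g-\gamma h\|^2\le\frac1{MN}\sum_i\E_t\|g_i\|^2\le\frac{4\gamma^2H^t}M.
\]
Smoothness, the identity $-2\ip xh=\|x-h\|^2-\|x\|^2-\|h\|^2$ and $L\gamma\le1$ give
\[
\E_tF(\tilde w^{t+1})\le F(\tilde w^t)-\tfrac\gamma2\|\nabla F(\tilde w^t)\|^2+\gamma L^2\|\bar e^t\|^2+\gamma\theta'H^t.
\]
Finally, $H^t\le G^2+2\Lambda\|\nabla F(\tilde w^t)\|^2+2\Lambda L^2\|\bar e^t\|^2$ and $\theta'\Lambda\le1/16$. This proves~\eqref{eq:descent}.
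\end{proof}

\section*{Proof of Lemma~\ref{lem:track}}
\begin{proof}
\emph{One relay.} Let $x=\frac1N\sum_i\E_{z\sim D_i}A(z)$ and $\beta^2=\frac1N\sum_i\E_{z\sim D_i}\|A(z)\|^2$. Apply Lemma~\ref{lem:growth} with $b_i=A(D_{\rm ref})/B$. The vector $g_i-\E b_i$ has mean zero and second moment at most $\E\|b_i\|^2$. Hence the $B$ exchanges increase $\Phi$ by at most $6\beta^2/B$ in expectation.

By~\eqref{eq:conserve}, the relay adds to $v+\bar e$ a conditionally unbiased estimate of $x$. Minibatches contribute at most $\beta^2/(MB)$ to its variance. Client sampling contributes at most $\beta^2/M$, and nothing if $M=N$. So if $\xi$ is measured against a target that moves by $x$, a relay increases $\phi$ by at most $8\E\beta^2/\tilde B$. In particular, by Assumption~\ref{as:ms}, relaying a move from $w$ to $w'$ gives
\begin{equation}\label{eq:move}
\phi^+\le\phi+8L^2\E\|w'-w\|^2/\tilde B.
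\end{equation}

\emph{Refresh F.} This starts from zero and consists of $\tau$ relays. Their means sum to $\nabla F(w^t)$, and each has $\beta^2\le(G_1^2+\Lambda\|\nabla F(w^t)\|^2)/\tau^2$. It therefore ends with $\phi\le\chi_t$.

\emph{Refresh Q.} In this variant $\xi=0$ at all times. Let $X=\frac1N\sum_{i\ge1}\E\|e_i\|^2$ and $Y=\E\|e_0\|^2$, so that $\phi=Y+2X$, and put $\vartheta=(1-\delta)^\tau\le1/8$. The uploads reduce $X$ to at most $\vartheta X$. By Minkowski's inequality, they leave a server residual with second moment at most $(\sqrt Y+2\sqrt X)^2\le3\phi$. The broadcasts multiply this by at most $\vartheta$. So the refresh ends with
\begin{equation}\label{eq:half}
\phi^+\le4\vartheta\phi\le\phi/2.
\end{equation}

\emph{One step.} Let $s_t=\E\|v^t+\lambda(w^t-y)\|^2$. In both variants,
\[
\phi_{t+1}\le\Big(1-\frac1{2\tau}\Big)\phi_t+\frac{8L^2\gamma^2}{\tilde B}s_t+\frac{\chi_{t+1}}\tau.
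\]
The step direction differs from $\nabla F^y(w^t)$ by $\xi^t-\bar e^t$, whose second moment is at most $(2+\nu/2)\phi_t\le3\nu\phi_t$. Since $F^y$ is $2L$-smooth,
\[
\E F^y(w^{t+1})\le\E F^y(w^t)-\tfrac\gamma2a_t-\tfrac\gamma2(1-2L\gamma)s_t+\tfrac32\nu\gamma\phi_t.
\]
Add $6\nu\gamma\tau$ times the recursion for $\phi$. The coefficient of $s_t$ becomes $-\frac\gamma2(1-2L\gamma-96\nu\tau L^2\gamma^2/\tilde B)$. With $u=5\sqrt{\nu\tau/\tilde B}$, the bracket is at least $1-\frac1{1+u}-\frac{u^2}{(1+u)^2}\ge0$. This proves the lemma.
\end{proof}

\section*{Proof of Theorems~\ref{thm:scE} and~\ref{thm:ncE}}
\begin{proof}
Sum~\eqref{eq:descent} and use $\E\|\nabla F(\tilde w^t)\|^2\ge\frac12\E\|\nabla F(w^t)\|^2-L^2\rho$. Together with~\eqref{eq:rho}, this gives
\[
\frac{\bar a}8\le\frac\Delta{\gamma T}+\frac32L^2\rho+\theta'G^2\le\frac\Delta{\gamma T}+\theta(G^2+\Lambda\bar a).
\]
Since $\theta\Lambda\le1/16$, we obtain $\bar a\le16(\Delta/(\gamma T)+\theta G^2)$. The choice
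\[
\gamma=\min\left\{\Big(\frac\Delta{\nu L^2G^2T^2}\Big)^{1/3},\ \sqrt{\frac{M\Delta}{LG^2T}},\ \frac1{37L\sqrt{\nu\Lambda T}},\ \frac M{64L\Lambda}\right\}
\]
satisfies the condition on $\theta$ and proves Theorem~\ref{thm:ncE}.

Inserting the bound on $\bar a$ into~\eqref{eq:rho} gives $L^2\rho\le\theta(2G^2+16\Lambda\Delta/(\gamma T))$. Under the hypothesis of Theorem~\ref{thm:scE}, inequality~\eqref{eq:descent} contracts $\E F(\tilde w^t)-F^*$ by the factor $1-\mu\gamma/2$. Hence
\[
\E F(\tilde w^T)-F^*\le\Delta e^{-\mu\gamma T/2}+\frac\theta\mu\Big(7G^2+\frac{40\Lambda\Delta}{\gamma T}\Big).
\]
Smoothness and $\|\nabla F\|^2\le2L(F-F^*)$ give $F(w^T)-F^*\le2(F(\tilde w^T)-F^*)+L\|\bar e^T\|^2$. Since $L\rho\le L^2\rho/\mu$, the first bound of Theorem~\ref{thm:scE} follows. The stated choice of $\gamma$ has $\theta=\cO(\nu\kappa^2\ln^2T/T)$, which gives the second.
\end{proof}

\section*{Proof of Theorem~\ref{thm:lowE}}
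\begin{proof}
We let the algorithm build up a residual on a slope, and then use the residual to hold it on an orbit around a saddle. Iterations are written as subscripts.

\emph{Normalization.} Let $L_0\ge2$ be an absolute constant fixed below, let $\eps^2$ be the claimed lower bound, and put $l=L/L_0$. Replacing a loss $\ell$ by $(\eps^2/l)\ell(lw/\eps;z)$ commutes with the algorithm. The parameters $(L,\Delta,\sigma,\gamma)$ correspond to $(L_0,l\Delta/\eps^2,\sigma/\eps,l\gamma)$ before this replacement. For small $c$, it therefore suffices to find an $L_0$-smooth instance with $\|\nabla F(w_t)\|\ge1$ for all $t<T$, assuming
\[
\sigma\ge2,\qquad\Delta\ge46,\qquad\Delta^2\sigma^2\ge1024T.
\]
For $X\ge0$, let $\psi_X$ be a $1$-smooth function on $\R$ with $\psi_X(x)=x$ for $x\ge-X$ and $\psi_X\ge-X-\frac12$.

If all features have the same loss, E-3SFC is gradient descent. For $\gamma>1$, the loss $x^2$ started at $x=1/2$ is then a valid instance. For $\gamma T\le\Delta/2$, the loss $\psi_{\gamma T}$ started at $0$ is one. So assume $\Delta/(2T)<\gamma\le1$.

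\emph{Reduction to a trajectory.} Suppose that we have an $L_0$-smooth $f$ on $\R^4$ and sequences $w_t,e_t$ with $e_0=0$. Suppose that $u_t=e_t+\gamma\nabla f(w_t)$ and $p_t=u_t-e_{t+1}$ satisfy
\begin{equation}\label{eq:adm}
w_{t+1}=w_t-p_t,\qquad\ip{p_t}{e_{t+1}}=0,\qquad\sigma\|p_t\|>|\ip{u_t}{\nabla f(w_t)}|,
\end{equation}
and that $w_s=w_t$ implies $p_s=p_t$. A sum of small bump functions with disjoint supports gives a $1$-smooth $h$ such that $\nabla h(w_t)$ is a nonzero multiple of $p_t$ for all $t<T$. Add a fifth coordinate $y$, initially zero, and define
\[
\mathcal Z=\{+,-,0\},\qquad D_1=\{+,-\},\qquad\ell(w,y;\pm)=f(w)\pm\sigma y,\qquad\ell(w,y;0)=h(w).
\]
Then $F=f$, the sample variance is $\sigma^2$, and every loss is $L_0$-smooth. The projection of $u_t$ onto either real gradient has length at most $|\ip{u_t}{\nabla f(w_t)}|/\sigma<\|p_t\|$. Its projection onto $\nabla h(w_t)$ is $p_t$. So the client sends the feature $0$, the server forwards $p_t$ without loss, and E-3SFC follows $(w_t)$. It remains to construct such a trajectory with $\|\nabla f(w_t)\|=1$ and $f(w_0)-\inf f\le\Delta$.

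\emph{The orbit.} Identify $\R^4$ with $\mathbb C^2$, and let $f_\circ(a,b)=\operatorname{Re}(a\bar b)$, whose gradient is $(b,a)$. Choose $\alpha$ with $\sin2\alpha=\gamma$, and $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega=1-\gamma^2$. Then $|1-\omega|=\sqrt2\gamma$. Put
\[
\hat w_k=\omega^k(\cos\alpha,\sin\alpha),\qquad\hat g_k=\nabla f_\circ(\hat w_k)=\omega^k(\sin\alpha,\cos\alpha),\qquad\hat e_k=\hat w_k-\frac{\gamma\hat g_k}{1-\omega}.
\]
We have $\hat p_k:=\hat e_k+\gamma\hat g_k-\hat e_{k+1}=(1-\omega)\hat w_k=\hat w_k-\hat w_{k+1}$. Using $(1-\omega)\bar\omega=\bar\omega-1$ and $\operatorname{Re}\frac1{1-\omega}=\frac12$, we find
\[
\ip{\hat p_k}{\hat e_{k+1}}=\operatorname{Re}(\bar\omega-1)+\gamma\sin2\alpha=0,\qquad\ip{\hat e_k+\gamma\hat g_k}{\hat g_k}=\tfrac32\gamma<\sigma\|\hat p_k\|.
\]
So the orbit satisfies~\eqref{eq:adm}, and its step is determined by its position. Moreover $\|\hat g_k\|=1$, $\|\hat w_0-\hat e_0\|=1/\sqrt2$ and $\|\hat e_0\|<2$.

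\emph{The slope.} Start from $w_0=e_0=0$ with a constant unit gradient $v$. Put $s=\sigma/2$, $m=1+s^2<\sigma^2$ and $\alpha_t=\ip{u_t}v$. While $\|u_t\|<4$, choose a unit vector $n_t$ orthogonal to $v$ and $u_t$, and set
\[
p_t=\Pi_{v+sn_t}u_t=\frac{\alpha_t}m(v+sn_t).
\]
Then $\alpha_{t+1}=(1-1/m)\alpha_t+\gamma$, so
\[
\alpha_t=\gamma m\big(1-(1-1/m)^{t+1}\big)\ge\tfrac\gamma2\min\{t+1,m\}.
\]
Condition~\eqref{eq:adm} holds because $\|p_t\|=\alpha_t/\sqrt m$. Let $t_0$ be the first time with $\|u_{t_0}\|\ge4$. If $\gamma m\ge8$, then $t_0\le8/\gamma$. Otherwise, each step $t\ge m$ adds $s^2\alpha_t^2/m^2\ge\gamma^2\sigma^2/16$ to the squared norm of the part of $u_t$ orthogonal to $v$. In both cases,
\begin{equation}\label{eq:t0}
\gamma(t_0+1)\le11+\frac{256}{\gamma\sigma^2}\le11+\frac\Delta2.
\end{equation}
Put $z=-\gamma(t_0+1)v$. For $t\le t_0$, we have $w_t-z=e_t+\gamma(t_0+1-t)v$. For $t<t_0$, it follows that $\ip{p_t}{w_{t+1}-z}=\gamma(t_0-t)\ip{p_t}v>0$. Thus $\|w_t-z\|$ strictly decreases, ending at $\|u_{t_0}\|\ge4$. The points $w_0,\dots,w_{t_0}$ are therefore distinct and at distance at least $4$ from $z$. Also $\ip v{w_t}\ge-\gamma t$, since $\ip v{e_t}\ge0$.

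\emph{The jump.} Choose $e_{t_0+1}$ of norm $\|\hat e_0\|$ and orthogonal to $p_{t_0}=u_{t_0}-e_{t_0+1}$. This is possible since $\|\hat e_0\|<\|u_{t_0}\|/2$. Then $\|p_{t_0}\|^2>\frac34\|u_{t_0}\|^2$, so~\eqref{eq:adm} holds, with $w_{t_0+1}=z+e_{t_0+1}$. Take an orthogonal map $O$ with $O\hat e_0=e_{t_0+1}$, and put $o=w_{t_0+1}-O\hat w_0$. Then $\|o-z\|=1/\sqrt2$. Continue with $w_{t_0+1+k}=o+O\hat w_k$ and $e_{t_0+1+k}=O\hat e_k$.

\emph{The objective.} Fix a smooth radial cutoff $\varsigma:\R^4\to[0,1]$ that equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$. With $X=\gamma(t_0+1)+4$, define
\[
f(w)=\psi_X(\ip vw)+\varsigma(w-o)\big(f_\circ(O^\top(w-o))-\ip v{w-o}\big).
\]
This function is $L_0$-smooth for an absolute constant $L_0$. The points $w_0,\dots,w_{t_0}$ are at distance more than $3$ from $o$, and the gradient there is $v$. Within distance $2$ of $o$, $f$ equals the rotated saddle plus a constant. So~\eqref{eq:adm} holds along the whole trajectory, with unit gradients. Finally, $f(0)-\inf f\le X+8\le23+\Delta/2\le\Delta$ by~\eqref{eq:t0}.
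\end{proof}

\section*{Proof of Theorem~\ref{thm:scD}}
\begin{proof}
Let $w^*$ minimize $F$, let $P(y)$ minimize $F^y$, and put $W(y)=\min F^y-F^*$. The Moreau envelope $W$ is $\lambda$-smooth and $\mu'$-strongly convex, with $\mu'=q^2\lambda\in[\mu/2,\mu]$. It satisfies $W(w^*)=0\le W\le F-F^*$ and $P(y)=y-\nabla W(y)/\lambda$. Put $V(x,z)=W(x)+\frac{\mu'}2\|z-w^*\|^2$. We use the standard inequality for Nesterov's method~\cite{bansal}: if $y=(x+qz)/(1+q)$, then
\[
V\big(P(y),\,x+(P(y)-x)/q\big)\le(1-q)V(x,z).
\]
Since $\|\nabla W\|^2\le2\lambda W$, the function $\sqrt W$ is $\sqrt{\lambda/2}$-Lipschitz. Also $\mu'/q^2=\lambda$. Hence $V_k=V(x_k,z_k)$ satisfies
\begin{equation}\label{eq:perturb}
\sqrt{V_{k+1}}\le\sqrt{(1-q)V_k}+\sqrt\lambda\,\|x_{k+1}-P(y_k)\|.
\end{equation}

Let $U_k=(1-q/4)^{2k}U_0$. We show by induction that $\E V_k\le U_k$ and $6\gamma\tau\phi\le U_k$ at the start of stage $k$. For $k=0$, this follows from $V_0\le2\Delta$, $\phi=2G_0^2$ and $\gamma\le1/(10L\sqrt\tau)$.

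Assume the claim for $k$. Each of $x_k,z_k,y_k$ has mean squared distance at most $4U_k/\mu$ from $w^*$. Therefore $\E\|y_k-x_k\|^2\le16U_k/\mu$ and $\E[F^{y_k}(y_k)-\min F^{y_k}]\le\E F(y_k)-F^*\le2\kappa U_k$. By~\eqref{eq:move} and $\gamma\le1/(12L)$, the move to $y_k$ increases $6\gamma\tau\phi$ by at most $48\gamma L^2\E\|y_k-x_k\|^2\le64\kappa U_k$. So the inner steps begin with $\Psi_0\le67\kappa U_k$.

The function $F^{y_k}$ is $\lambda$-strongly convex. By Lemma~\ref{lem:track}, each step multiplies $\Psi$ by at most $1-\min\{\gamma\lambda,1/(4\tau)\}\le1-1/(12\tau)$. Since $q^2\ge1/(2\kappa)$, we get $\Psi_J\le67U_k/(5000\kappa)\le q^2U_k/32$. Thus $6\gamma\tau\phi\le U_{k+1}$ and $\lambda\E\|x_{k+1}-P(y_k)\|^2\le q^2U_k/16$. Minkowski's inequality in~\eqref{eq:perturb} gives $\sqrt{\E V_{k+1}}\le(1-q/2+q/4)\sqrt{U_k}$, which completes the induction.

It follows that $\E F(x_k)-F^*\le2\kappa U_k$, so $\cO(q^{-1}\ln(2+\kappa U_0/\eps))$ stages suffice. Each costs $\cO(\tau\ln(2\kappa))$ rounds, and $\tau/q=\cO(\tau+\sqrt\kappa\,\tau^{3/4})$.
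\end{proof}

\section*{Proof of Theorem~\ref{thm:ncD}}
\begin{proof}
Apply Lemma~\ref{lem:track} with $\lambda=0$ for $J$ steps.

(a) Since $\tau\tilde B\ge384\nu r^2$, we have $6\nu\gamma\chi_t\le\gamma(\eps^2+a_t)/8$. From $\phi_0\le\chi_0$, $a_0\le2L\Delta$ and $L\gamma\le\frac1{10}\sqrt{\tilde B/(\nu\tau)}$, we obtain
\[
\Psi_0\le\Delta+\frac{\gamma\tau\eps^2}8+9.6\,\Lambda\Delta\sqrt{\frac\nu{\tau\tilde B}}\le\frac32\Delta+\frac{\gamma\tau\eps^2}8.
\]
Summing the lemma and using $\Psi_J\ge a_J/(2L)\ge\gamma a_J/8$ gives
\[
\frac1J\sum_{t<J}a_t\le\frac{4\Delta}{\gamma J}+\frac{(\tau+J)\eps^2}{3J}.
\]
This is at most $\eps^2$ if $J\ge\max\{\tau,12\Delta/(\gamma\eps^2)\}$. The expected number of rounds is at most $\tau+3J$, and $\sqrt{\nu\tau/\tilde B}=\cO(1+\nu r/\tilde B)$.

(b) By~\eqref{eq:half}, the initial refreshes give $\phi_0\le\eps^2/24$. Summing the lemma gives $\frac1J\sum_{t<J}a_t\le2\Delta/(\gamma J)+12\tau\phi_0/J$. This is at most $\eps^2$ if $J\ge\max\{\tau,4\Delta/(\gamma\eps^2)\}$. Substituting $\tau=\lceil3/\delta\rceil$ into~\eqref{eq:step} proves the bound. Corollary~\ref{cor} is the case $\delta B\ge1$.
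\end{proof}

\section*{Proof of Theorem~\ref{thm:lowD}}
\begin{proof}
We combine parallel chains, as in~\cite{spider}, with the odd--even splitting of~\cite{huang}. For every $m\ge1$, Carmon \emph{et al.}~\cite[Lemmas~1--3]{carmon} give a smooth function $\Gamma(x)=\Gamma_1(x_1)+\sum_{j=2}^m\Gamma_j(x_{j-1},x_j)$ on $\R^m$ with the following properties:
\begin{itemize}
\item the links $\Gamma_j$ are $L_1$-smooth for an absolute constant $L_1$;
\item for $j\ge2$, $\nabla\Gamma_j=0$ whenever $x_{j-1}=0$;
\item $\Gamma(0)-\inf\Gamma\le12m$, and $\|\nabla\Gamma(x)\|\ge1$ whenever $x_m=0$.
\end{itemize}
Let $\Gamma^{(1)}$ and $\Gamma^{(2)}$ be the sums of the odd and the even links. Both are $L_1$-smooth, because their summands use disjoint coordinates.

For $n\in\{1,\lceil B/\delta\rceil\}$, put $s=4L_1\eps/L$, $h=2\eps s\sqrt n$ and $m=\lfloor\Delta/(12h)\rfloor$. If $C$ is large, then $m\ge1$ and $m=\Theta(L\Delta/(\eps^2\sqrt n))$. Write $w=(w_1,\dots,w_n)\in(\R^m)^n$, and define
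\[
\mathcal Z=\{1,2\}\times\{1,\dots,n\},\qquad D_i=\{i\}\times\{1,\dots,n\},\qquad\ell(w;(i,k))=2h\,\Gamma^{(i)}(w_k/s).
\]
Each loss is $L\sqrt n$-smooth and depends on one block, so Assumptions~\ref{as:ms} and~\ref{as:smooth} hold. We have $F=\frac hn\sum_k\Gamma(w_k/s)$ and $F(0)-F^*\le\Delta$. Moreover, $\|\nabla F(w)\|^2$ is at least $4\eps^2$ times the fraction of blocks whose last coordinate is zero. Let $Q$ keep each coordinate independently with probability $\delta$.

Let $\pi_k$ be the largest public index in block $k$, or $0$ if there is none. If a client knows an index $j>\pi_k$, it first obtained that index from link $j$. So it owns this link and, if $j\ge2$, knows index $j-1$. No client owns two consecutive links. Hence $j=\pi_k+1$, and only one client can know this index.

In one round, $\pi_k$ therefore increases by at most one. An increase requires that a feature of block $k$ is sent, or that $Q$ keeps coordinate $\pi_k+1$ in the message of that client. The conditional expected increase of $\sum_k\pi_k$ in a round is thus at most $\min\{n,3B+\delta n\}$.

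The accuracy requirement forces the expected fraction of blocks with $\pi_k=m$ to be at least $3/4$. So the expected number $T$ of rounds satisfies $T\min\{n,3B+\delta n\}\ge\frac34nm$. For $n=1$, this gives $T=\Omega(L\Delta/\eps^2)$. For $n=\lceil B/\delta\rceil$, it gives $T\ge3m/(16\delta)=\Omega(L\Delta/(\eps^2\sqrt{\delta B}))$. The harder of the two instances proves the theorem.
\end{proof}

\end{document}
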